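# Identifiability of the competing risks model with an unknown distorted analytic copula under exclusion restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exclusion restrictions are known to identify the dependence between two competing risks with nonparametric marginals when the copula is Archimedean. We allow any number $K$ of risks and require only that, after an unknown monotone distortion, the copula is real-analytic with positive partial derivatives. This covers all Archimedean copulas, the nonsingular Gaussian and Student copulas, and the copulas of correlated frailty models. If every risk is shifted by its own continuous covariate, however slightly, the overall survival function identifies the copula over the range of survival probabilities observed from time zero. Among undistorted copulas, an arbitrarily short follow-up identifies the whole copula. Under regularity conditions, $K-1$ covariates suffice if the cause of failure is observed, and they also identify the marginals over the follow-up. Without the cause, and again under regularity conditions, the marginals of two risks are identified exactly when the copula is not Archimedean. Counterexamples show that the numbers of covariates are minimal and that infinite differentiability cannot replace analyticity.

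## 1 Introduction

The time and cause of a first failure do not determine the joint distribution of the latent durations (Cox, 1962; Tsiatis, 1975). Identifiability can be restored by fixing the copula (Zheng and Klein, 1995), by parametric assumptions (Czado and Van Keilegom, 2023), or by restricting how covariates act (Heckman and Honoré, 1989; Abbring and van den Berg, 2003; Lee and Lewbel, 2013). Excluded covariates with large support also suffice, as in the Roy model (Heckman and Honoré, 1990), but they must be able to switch a risk off.

Hiabu, Lo and Wilke (2025) show that local variation in two excluded covariates identifies the parameter of a known, ordered Archimedean family, with nonparametric marginals. Akhmedov (2026) extends this to categorical covariates. The strongest result that we know is due to Tedesco (2026), who uses the cause of failure and one excluded covariate to identify a nonparametric strict Archimedean generator and both marginals. All three arguments rest on the additive structure of Archimedean copulas. For an unrestricted copula, Shih, Lo and Wilke (2026) identify ratios of covariate effects, but neither the copula nor the marginals.

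This paper shows that the additive structure is not needed. We work with $K$ risks and copulas that are real-analytic, with positive partial derivatives, up to an unknown monotone distortion. This class contains every Archimedean copula and is dense in the set of all copulas. Theorem 1 identifies the copula on the observed range from the data used by Hiabu et al. (2025): the overall survival function, with one continuous covariate per risk and no large support. Theorems 2 and 3 treat the marginals, without and with the cause of failure. Theorem 1 of Hiabu et al. (2025) is recovered in Example 1, and Theorem 1 of Tedesco (2026) is a special case of our Theorem 3. We do not extend the results for categorical covariates, and Proposition 1 shows that identifiability fails for such covariates in our class.

Several ingredients have precedents. Abbring and van den Berg (2003) use analytic continuation in place of large support, under mixed proportional hazards. At a fixed duration our model is a hurdle model, which Lee and Salanié (2018) study under large support or an Archimedean copula. Distorted copulas appear in Morillas (2005), and the copula among survivors, which drives our proof, is studied by Charpentier and Juri (2006). Lemma 1 is an instance of a regularity principle for webs and functional equations (Dufour and Jean, 1985; Járai, 2005). Lemma 3 is a version of Abel's criterion (Genest and MacKay, 1986).

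Section 2 sets out the assumptions. Section 3 treats the copula and Section 4 the marginals. Section 5 gives the counterexamples, and Section 6 derives a consistent estimator. Three lemmas are proved in the Appendix.

## 2 The model

A unit is exposed to $K\ge2$ risks with latent durations $T_1,\dots,T_K$. Let $T=\min_jT_j$ and let $\Delta$ be the cause of failure. The overall survival function $\pi(t;z)=\Pr(T>t\mid z)$ is observed for $t\in\mathcal T\subseteq[0,\infty)$ and $z\in\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_K$. Any further covariates are held fixed, and they may affect the copula and all marginals.

We write $(a,u_{-j})$ for the vector $u$ with its $j$th entry replaced by $a$, and $\mathbf 1=(1,\dots,1)$. Inequalities, maxima $\vee$, minima $\wedge$ and scalar functions act on vectors coordinatewise. A box is a product of open intervals, and analytic means real-analytic.

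**Assumption 1** (Exclusion restriction). *(i) There are a copula $C$ and survival functions $S_j(\cdot\,;z_j)$ such that*
$$\Pr(T_1>t_1,\dots,T_K>t_K\mid z)=C\big(S_1(t_1;z_1),\dots,S_K(t_K;z_K)\big).\tag{1}$$
*(ii) There is at least one regular point. A point $(t,z^0)\in\mathcal T\times\mathcal Z$ is regular if, for every $j$, the number $\pi(t;z^0)$ is interior to the subset $\{\pi(t;z_j,z^0_{-j}):z_j\in\mathcal Z_j\}$ of $\mathbb R$.*

Let $\mathcal P\subseteq(0,1)$ be the set of values of $\pi$ at regular points. It is observable. For example, let the $\mathcal Z_j$ be nondegenerate intervals and $\mathcal T=[0,\tau)$. If $\pi$ is continuous, equals one at $t=0$ and is strictly monotone in each $z_j$ for $t>0$, then $\mathcal P\supseteq(\inf\pi,1)$. The intervals may be arbitrarily short.

**Assumption 2** (Distorted analytic copula). *There is an increasing homeomorphism $\psi$ of $[0,1]$, with inverse $h$, such that*
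$$C(u)=\psi\big(A(h(u_1),\dots,h(u_K))\big),$$
*where $A$ is analytic with positive first partial derivatives on $D=\{x\in(0,1)^K:A(x)>0\}$.*

Both $\psi$ and $A$ are unknown, and $\psi$ need not be differentiable. From $C$, the function $A$ inherits continuity, monotonicity and the property $A(a,\mathbf 1_{-j})=a$. We call $C$ *analytic* if Assumption 2 holds with $\psi$ equal to the identity.

A tilde marks a second specification, which has its own $\tilde\psi$, $\tilde A$ and $\tilde S_j$. We use the identity theorem, the analytic inverse function theorem, and the fact that solutions of ordinary differential equations with analytic right-hand side are analytic (Krantz and Parks, 2002).

## 3 Identifiability of the copula under exclusion restrictions

Fix $s\in(0,1)^K$ with $w=C(s)>0$. The section $c_j(a)=C(a,s_{-j})$ is continuous, vanishes at zero and is strictly increasing where it is positive. It therefore has a continuous inverse $q_j$ on $(0,c_j(1)]$, and $c_j(1)>w$. Define
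$$\Gamma^s(v)=C\big(q_1(v_1),\dots,q_K(v_K)\big).$$
This function is nondecreasing. Since $q_j(w)=s_j$, it satisfies $\Gamma^s(v_j,w\mathbf 1_{-j})=v_j$. If $U$ has distribution function $C$, then $u\mapsto\Gamma^s(wu)/w$ is the copula of $U$ given $U\le s$, so it describes the dependence among survivors.

The exclusion restriction reveals a piece of $\Gamma^s$. Let $(t,z^0)$ be regular, $s_j=S_j(t;z_j^0)$ and $w=\pi(t;z^0)$. Then $s_j\ge w>0$. Also $s_j<1$, because some change of $z_j$ increases $\pi$. We have $\pi(t;z_j,z^0_{-j})=c_j(S_j(t;z_j))$. Whenever these $K$ numbers are positive, (1) gives
$$\pi(t;z)=\Gamma^s\big(\pi(t;z_1,z^0_{-1}),\dots,\pi(t;z_K,z^0_{-K})\big).\tag{2}$$
By regularity, the arguments in (2) fill a neighbourhood of $w\mathbf 1$.

We call $s,\tilde s\in(0,1)^K$ a *matched pair at level $w$* if $C(s)=\tilde C(\tilde s)=w>0$ and $\Gamma^s=\tilde\Gamma^{\tilde s}$ near $w\mathbf 1$. By (2), two specifications with the same $\pi$ have a matched pair at every level in $\mathcal P$.

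Moreover, $\Gamma^s$ is close to $C$ when $w$ is close to one. For $a\in[0,1]$,
$$0\le a-c_j(a)\le\Pr(U_l>s_l\text{ for some }l)=1-w.$$
Hence both $q_j(u_j\wedge w)$ and $u_j$ lie in $[u_j\wedge w,\;u_j\wedge w+1-w]$. As a copula is 1-Lipschitz in each argument,
$$|\Gamma^s(u\wedge w)-C(u)|\le K(1-w),\qquad u\in(0,1]^K.\tag{3}$$

**Theorem 1.** *Let two specifications satisfy Assumptions 1 and 2 and generate the same $\pi$ on $\mathcal T\times\mathcal Z$.*

*(a) If $(p,1)\subseteq\mathcal P$ for some $p\in[0,1)$, then $C\vee p=\tilde C\vee p$. In particular, $C$ is identifiable if $\mathcal P=(0,1)$.*

*(b) If $C$ and $\tilde C$ are analytic, then $\sup|C-\tilde C|\le2K(1-\sup\mathcal P)$. In particular, $C=\tilde C$ if $\sup\mathcal P=1$.*

*(c) Let $C$ and $\tilde C$ be analytic with positive densities on $(0,1)^K$. Suppose that, for every $j$ and all $u_{-j}<u'_{-j}$ in $(0,1)^{K-1}$, the ratio*
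$$\partial_jC(a,u_{-j})\big/\partial_jC(a,u'_{-j})\tag{4}$$
*has no limit in $(0,1)$ as $a\uparrow1$. Then a single regular point $(t,z^0)$ gives $C=\tilde C$ and $S_j(t;z_j^0)=\tilde S_j(t;z_j^0)$ for all $j$.*

The proof extends the local equality in a matched pair and then applies (3). It uses the data only through the existence of matched pairs. In particular, it does not use that $S_j$ is monotone in $t$.

**Proof of Theorem 1:** *Step 1: the two distortions differ by an analytic map.* Take a matched pair at level $w$ and write $\Gamma=\Gamma^s$, $\tilde\Gamma=\tilde\Gamma^{\tilde s}$. Construct $F$ from $A$ and $h(s)$ in the same way as $\Gamma$ was constructed from $C$ and $s$. Then $\Gamma=\psi\circ F\circ h$. By the inverse function theorem, $F$ is analytic with positive partial derivatives at every interior point of its domain where it is positive. The same holds for $\tilde F$.

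With $k=\tilde h\circ\psi$, the equality $\Gamma(v)=\tilde\Gamma(v)$ is equivalent to
$$k(F(\xi))=\tilde F\big(k(\xi_1),\dots,k(\xi_K)\big),\qquad\xi=h(v).\tag{5}$$
It holds near $h(w)\mathbf 1$. Fix $\xi_3=\dots=\xi_K=h(w)$. Lemma 1 in the Appendix then shows that $k$ is analytic near $h(w)$, with positive derivative. In case (a), $k$ is therefore analytic on $(h(p),1)$. In case (b), $k$ is the identity, and we put $p=0$.

*Step 2: continuation.* Take a matched pair at a level $w>p$ and let
$$\Omega=\{v\in(0,w)^K:\Gamma(v)>p,\ \tilde\Gamma(v)>p\}.$$
This open set contains all points of $(0,w)^K$ close to $w\mathbf 1$. It is connected, because by monotonicity any $v,v'\in\Omega$ are joined to $v\vee v'$ by segments in $\Omega$. On $\Omega$ we have $v_j\ge\Gamma(v)>p$. Thus, on $h(\Omega)$, equation (5) evaluates $k$ only in $(h(p),1)$, and both of its sides are analytic. The identity theorem gives $\Gamma=\tilde\Gamma$ on $\Omega$.

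Suppose that $\Gamma(v)>p\ge\tilde\Gamma(v)$ for some $v\in(0,w)^K$. On the segment from $w\mathbf 1$ to $v$ there is a first point $v'$ with $\tilde\Gamma(v')=p$. The points strictly between $w\mathbf 1$ and $v'$ lie in $\Omega$, so $\Gamma(v')=p$ by continuity. This contradicts $\Gamma(v')\ge\Gamma(v)>p$. By symmetry and continuity,
$$\Gamma\vee p=\tilde\Gamma\vee p\quad\text{on }(0,w]^K.\tag{6}$$

*Step 3: parts (a) and (b).* Applying (3) to both copulas and using (6), we obtain
$$\sup|C\vee p-\tilde C\vee p|\le2K(1-w).$$
Now let $w$ tend to $\sup\mathcal P$ within $\mathcal P$.

*Step 4: part (c).* Both copulas are now positive on $(0,1)^K$. Put $\omega_j=c_j(1)\wedge\tilde c_j(1)$. The functions $\Gamma$ and $\tilde\Gamma$ are analytic on $\prod_j(0,\omega_j)$, and so they agree on $\prod_j(0,\omega_j]$. Let $a_j=q_j(\omega_j)$ and $b_j=\tilde q_j(\omega_j)$, so that $a_j\vee b_j=1$. The map $g_j=\tilde q_j\circ c_j$ takes $(0,a_j]$ onto $(0,b_j]$ and has a positive derivative in the interior. We have
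$$C(u)=\tilde C\big(g_1(u_1),\dots,g_K(u_K)\big)\quad\text{on }\textstyle\prod_j(0,a_j].\tag{7}$$
Suppose that $b_j<1$, so that $a_j=1$. Differentiating (7) shows that, for $u_{-j}<u'_{-j}<s_{-j}$, the ratio (4) converges to
$$\partial_j\tilde C(b_j,g_{-j}(u_{-j}))\big/\partial_j\tilde C(b_j,g_{-j}(u'_{-j})).$$
This number lies in $(0,1)$ because $\tilde C$ has a positive density, which contradicts the hypothesis. Hence $b=\mathbf 1$. Then (7) gives $C(a)=1$, so $a=\mathbf 1$. Putting $u_{-j}=\mathbf 1_{-j}$ in (7) shows that every $g_j$ is the identity. Thus $\tilde C=C$ and $\tilde s_j=g_j(s_j)=s_j$. $\square$

We now verify the assumptions for several classes of copulas. Theorem 1(a) does not require knowing which class contains the true copula.

**Example 1** (Archimedean copulas). Let $\phi$ be any generator, differentiable or not. If $\phi(0)=\infty$, take $h=e^{-\phi}$ and $A(x)=\prod_jx_j$. Otherwise take $h=1-\phi/\phi(0)$ and $A(x)=(\sum_jx_j-K+1)\vee0$. In both cases, near $w\mathbf 1$,
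$$\Gamma^s(v)=\phi^{-1}\Big(\sum_j\phi(v_j)-(K-1)\phi(w)\Big).$$
If $\tilde\phi$ gives the same function, then $y\mapsto\tilde\phi(\phi^{-1}(\phi(w)+y))-\tilde\phi(w)$ is continuous and additive near zero, and hence linear. One regular point therefore makes $\tilde\phi$ an affine function of $\phi$ near $w$. Hiabu et al. (2025) assume that $\phi'_{\theta_2}/\phi'_{\theta_1}$ is strictly increasing for $\theta_1>\theta_2$, so their Theorem 1 follows.

**Example 2** (Gaussian and Student copulas). Let the correlation matrix be nonsingular. The density $f$ extends holomorphically to a tube around $\mathbb R^K$, where it is dominated by a constant multiple of its value at the real part. Hence $x\mapsto\int_{y\le0}f(x+y)\,dy$ is analytic, and so is the copula.

For the bivariate Gaussian copula,
$$\partial_1C(a,u_2)=\Phi\Big(\frac{\Phi^{-1}(u_2)-\rho\,\Phi^{-1}(a)}{\sqrt{1-\rho^2}}\Big),$$
so (4) tends to zero if $\rho>0$ and to one if $\rho<0$.

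For a Student vector $X$ with $\nu$ degrees of freedom, the law of $X_{-j}$ given $X_j=x$ is that of $\rho x+\sqrt{\nu+x^2}\,Y$. Here $\rho$ is a vector of correlations, and $Y$ has a positive density that does not depend on $x$. Thus $\partial_jC(a,u_{-j})\to\Pr(Y\le-\rho)>0$, and (4) tends to one.

By Theorem 1(c), one regular point identifies each of these copulas among all analytic copulas with positive density.

**Example 3** (Correlated frailties). Suppose that the durations are independent given positive frailties $V_1,\dots,V_K$, with cumulative hazards $V_j\Lambda_j(t;z_j)$. The frailties are independent of $z$ and otherwise arbitrary. If $L$ and $L_j$ are their joint and marginal Laplace transforms, then $C(u)=L(L_1^{-1}(u_1),\dots,L_K^{-1}(u_K))$. Laplace transforms are analytic with negative partial derivatives on the open positive orthant, so $C$ is analytic. Neither proportional hazards nor moments are needed.

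**Example 4** (Bernstein and Archimax copulas). Bernstein copulas are polynomials with positive density on $(0,1)^K$, and they approximate every copula uniformly (Sancetta and Satchell, 2004). An Archimax copula $\phi^{-1}(\ell(\phi(u_1),\dots,\phi(u_K)))$ with $\phi(0)=\infty$ satisfies Assumption 2 if $\ell$ is analytic with positive partial derivatives on $(0,\infty)^K$. To see this, take $h=e^{-\phi}$ and $A(x)=\exp(-\ell(-\log x))$. Such a copula is in general neither Archimedean nor analytic.

## 4 Identifiability of the marginal distributions

In this section $\mathcal T=[0,\tau)$ with $0<\tau\le\infty$. We first use $\pi$ alone. Call $C$ *rigid* if, on every box in $D$, the equation
$$\sum_j\alpha_j(x_j)\,\partial_jA(x)=0\tag{8}$$
has only the solution $\alpha_1=\dots=\alpha_K=0$. This property does not depend on the choice of $(\psi,A)$. Indeed, Step 1 with $\tilde C=C$ and $\tilde s=s$ shows that two choices differ by an analytic diffeomorphism of $(0,1)$.

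Suppose that (8) has a nonzero solution on a box $\prod_j(l_j,r_j)$. For any point $x^0$ of the box,
$$\alpha_j(a)=-\sum_{i\ne j}\alpha_i(x_i^0)\,\frac{\partial_iA(a,x^0_{-j})}{\partial_jA(a,x^0_{-j})}.\tag{9}$$
Hence $\alpha_j$ extends analytically to $(l_j,1)$, and (8) holds on $Q^+=\prod_j(l_j,1)$. The vector $\alpha(x)$ vanishes nowhere on $Q^+$, since otherwise (9) would give $\alpha\equiv0$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $\pi(\cdot\,;z^0)$ is continuous and strictly decreasing with $\pi(0;z^0)=1$, and that $(t,z^0)$ is regular for all $t\in(0,\tau)$.*

*(a) If $C$ is rigid, then $\pi$ identifies $S_j(t;z_j^0)$ for all $j$ and all $t<\tau$.*

*(b) Suppose in addition that each $\mathcal Z_j$ is compact and that $X_j=h\circ S_j$ is continuous on $[0,\tau)\times\mathcal Z_j$, equals one at $t=0$, and has a jointly continuous negative time derivative for $t>0$. If $C$ is not rigid, then $\pi$ does not identify the marginals at $z^0$, even when $C$ is known.*

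*(c) For $K=2$, $C$ is rigid if and only if it is not Archimedean.*

**Proof of Theorem 2:** (a) Take a second specification with the same $\pi$, and let $s(t)$ and $\tilde s(t)$ be the two vectors of marginals at $z^0$. Both are continuous, since a jump of a monotone coordinate would produce a jump of $\pi$. Both tend to $\mathbf 1$ as $t\downarrow0$. Put $x(t)=h(s(t))$, $y(t)=h(\tilde s(t))$ and $p=\pi(\tau-;z^0)$.

Let $G_j^t=h\circ\tilde q_j\circ c_j\circ\psi$, where $c_j$ and $\tilde q_j$ belong to the matched pair $s(t),\tilde s(t)$. By (6) and $C\vee p=\tilde C\vee p$, every $\xi\le x(t)$ with $A(\xi)>h(p)$ satisfies
$$A(G^t(\xi))=A(\xi),\qquad A\big(G_j^t(\xi_j),y_{-j}(t)\big)=A\big(\xi_j,x_{-j}(t)\big).\tag{10}$$
By the second equation, $G_j^t$ is analytic on the interval of these $\xi_j$ and maps $x_j(t)$ to $y_j(t)$. So if $x(t)\ne y(t)$, then $G^t$ is not the identity on any box of such $\xi$.

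Suppose that the open set $\{t\in(0,\tau):x(t)\ne y(t)\}$ is not empty. Choose $t_n$ in one of its components, decreasing to the left endpoint. Then $x(t_n)$ and $y(t_n)$ have a common limit $x^*$ with $A(x^*)>h(p)$, and $x^*$ is either $\mathbf 1$ or a point of $D$. Choose $\delta>0$ so small that $A>h(p)$ on $Q=\prod_j(x_j^*-2\delta,x_j^*-\delta)$.

For large $n$, (10) holds on $Q$ with $t=t_n$. Any limit point $\eta$ of $G_j^{t_n}(\xi_j)$ satisfies $A(\eta,x^*_{-j})=A(\xi_j,x^*_{-j})>0$, so $\eta=\xi_j$. Thus $G^{t_n}$ converges pointwise to the identity on $Q$. By Lemma 2, $C$ is not rigid, which is a contradiction.

(b) Choose $0<t_1<t_2<\tau$ such that the vectors $X(t;z)$ with $t\in[t_1,t_2]$ and $z\in\mathcal Z$ lie in a compact subset of $Q^+$. Let $\varphi_j(e,\cdot)$ be the flow of $\dot a=\alpha_j(a)$ at time $e$, and let $b\not\equiv0$ be smooth with support in $(t_1,t_2)$. Put
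$$\tilde X_j(t;z_j)=\varphi_j\big(\varepsilon b(t),X_j(t;z_j)\big)$$
on $[t_1,t_2]$, and $\tilde X_j=X_j$ elsewhere. As $\varepsilon\to0$, $\partial_t\tilde X_j$ converges uniformly to $\partial_tX_j$ on $[t_1,t_2]\times\mathcal Z_j$. Hence $\tilde S_j=\psi\circ\tilde X_j$ is a survival function for small $\varepsilon>0$. By (8), $A(\tilde X)=A(X)$, so $\pi$ is unchanged. Since $\alpha$ vanishes nowhere, $\tilde X\ne X$ whenever $b(t)\ne0$.

(c) For the two functions $A$ of Example 1, (8) is solved by $(x_1,-x_2)$ and by $(1,-1)$, respectively. The converse is Lemma 3. $\square$

If the cause of failure is observed, rigidity is not needed and one covariate can be dropped.

**Assumption 3** (Smoothness in time). *(i) $\mathcal Z_1,\dots,\mathcal Z_{K-1}$ are nondegenerate intervals and $\mathcal Z_K$ is a single point. For $t\in(0,\tau)$, $\pi(t;z)$ is positive and strictly monotone in each $z_j$, $j<K$. (ii) For all $j$, $S_j(0;z_j)=1$, the functions $S_j$ and $\partial_tS_j$ are continuous on $(0,\tau)\times\mathcal Z_j$, and $\partial_tS_j<0$ there. (iii) $C$ has continuous positive partial derivatives on $\{u\in(0,1)^K:C(u)>0\}$.*

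The density of a failure from cause $j$ is minus the $j$th partial derivative of the joint survival function on the diagonal (Tsiatis, 1975, Theorem 1). Here it equals
$$f_j(t;z)=-\partial_jC\big(S_1(t;z_1),\dots,S_K(t;z_K)\big)\,\partial_tS_j(t;z_j).\tag{11}$$

**Theorem 3.** *Under Assumptions 1(i), 2 and 3, the distribution of $(T,\Delta)$ given $z$, observed on $[0,\tau)$, identifies all marginals on $[0,\tau)$ and the function $C\vee\inf\pi$. Among analytic copulas it identifies $C$.*

Theorem 1 of Tedesco (2026) is the case of $K=2$, $\tau=\infty$ and strict Archimedean copulas.

**Proof of Theorem 3:** Take two specifications with the same $\pi$ and $f_j$. Fix $z^0$ with $z_j^0$ interior for $j<K$, and write $s_j(t)=S_j(t;z_j^0)$ and $\tilde s_j(t)=\tilde S_j(t;z_j^0)$.

We first show that the level curves of $S_j$ are observable. Let $j<K$, let $\zeta(t)$ be a continuous path in $\mathcal Z_j$, and put $m(t)=S_j(t;\zeta(t))$. By the mean value theorem, as $t'\to t$,
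$$S_j(t;\zeta(t'))=m(t')-(\partial_tS_j+o(1))(t'-t).$$
A second application of the mean value theorem, together with (11), gives
$$\pi(t;\zeta(t'),z^0_{-j})-\pi(t;\zeta(t),z^0_{-j})=(\partial_jC+o(1))\big(m(t')-m(t)\big)+(f_j+o(1))(t'-t).$$
The coefficients are evaluated at time $t$ and covariate $(\zeta(t),z^0_{-j})$. Since $\partial_jC>0$, we have $m'(t)=0$ if and only if the left side divided by $t'-t$ tends to $f_j$. This condition involves only observables. Hence $\tilde S_j$ is constant along every such path along which $S_j$ is constant.

Fix $t^0\in(0,\tau)$. For $j<K$, $S_j$ is continuous and strictly monotone in $z_j$. So there is an open interval $I\ni t^0$ such that, for $t,r\in I$, the equation $S_j(t;\zeta)=s_j(r)$ has a unique solution $\zeta_j(t,r)$. This solution is continuous in $t$, and $\zeta_j(r,r)=z_j^0$. By the previous paragraph, $\tilde S_j(t;\zeta_j(t,r))=\tilde s_j(r)$. Evaluating $\pi$ at $t=r_K$ and $z_j=\zeta_j(r_K,r_j)$ yields
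$$C\big(s_1(r_1),\dots,s_K(r_K)\big)=\tilde C\big(\tilde s_1(r_1),\dots,\tilde s_K(r_K)\big),\qquad r\in I^K.\tag{12}$$

Near $t^0\mathbf 1$ the left side is continuous and strictly decreasing in each $r_j$. The derivation of (2) therefore applies with $r_j$ in the role of $z_j$, and $s(t^0),\tilde s(t^0)$ is a matched pair. As $t^0$ varies, the levels fill $(p,1)$, where $p=\pi(\tau-;z^0)$. Steps 1–3 of the proof of Theorem 1 give $C\vee p=\tilde C\vee p$, and $C=\tilde C$ if both are analytic.

It remains to treat the marginals. Put $x=h\circ s$, $y=h\circ\tilde s$ and $G_j=y_j\circ x_j^{-1}$ on $(x_j(\tau-),1)$. By (12) and $C\vee p=\tilde C\vee p$, we have $A\circ G=A$ near every $x(t)$. In particular, $A(G_j(a),y_{-j}(t))=A(a,x_{-j}(t))$ for $a$ near $x_j(t)$. Thus $G_j$ is analytic on its whole domain.

Every $\xi$ in the box $\prod_j(x_j(\tau-),1)$ satisfies $\xi\ge x(t)$ for some $t$, and then $G(\xi)\ge y(t)$. So $\xi$ and $G(\xi)$ lie in $D$, and the identity theorem gives $A\circ G=A$ on the box. Let $\xi_i\uparrow1$ for all $i\ne j$. Since $G_i(1-)=1$, we obtain $G_j(\xi_j)=\xi_j$, that is, $\tilde s_j=s_j$. Varying $z^0$, and using continuity at the endpoints of the $\mathcal Z_j$, completes the proof. $\square$

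## 5 Limits of identifiability

We now ask how far the assumptions can be relaxed. For smoothness there is an exact answer on the Denjoy–Carleman scale. Let $1=m_0\le m_1\le\dots$ be a log-convex sequence. The class $\mathcal E$ consists of the smooth functions $f$ that satisfy, on each compact subset of their domain and for some constant $L$,
$$|\partial^\beta f|\le L^{|\beta|+1}\,|\beta|!\,m_{|\beta|}\quad\text{for all multi-indices }\beta.$$
It contains the analytic functions. It is closed under sums, products and composition, and the inverse function theorem holds in it (Bierstone and Milman, 2004, Section 4).

The class is called quasi-analytic if $\sum_nm_n/((n+1)m_{n+1})=\infty$. In that case, a member that vanishes on a nonempty open subset of a box vanishes on the box. Otherwise $\mathcal E$ contains nonzero functions supported in any given box. This is the Denjoy–Carleman theorem (Rudin, 1987, Theorems 19.10 and 19.11), applied in each variable.

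**Proposition 1.** *If $\mathcal E$ is quasi-analytic, Theorem 1(b) holds for copulas that belong to $\mathcal E$ and have positive partial derivatives on $(0,1)^K$. In the opposite direction, let $C(u)=\prod_ju_j$, $S_j(t;z_j)=e^{-z_jt}$ and $\mathcal T=[0,\infty)$, with $\mathcal Z_j=[1,2]$ unless stated otherwise.*

*(a) If $\mathcal E$ is not quasi-analytic, another copula in $\mathcal E$ with positive density gives the same distribution of $(T,\Delta)$ for all $z$.*

*(b) If $\mathcal Z_1=\mathcal Z_2=\{1,\dots,n\}$, another polynomial copula with positive density gives the same distribution of $(T,\Delta)$ for all $z$.*

*(c) If $\mathcal Z_K=\{1\}$, a specification with another analytic copula gives the same $\pi$.*

Part (b) rules out a general result for categorical covariates. With $n=1$ it shows that Theorem 3 fails with $K-2$ covariates. Part (c) shows that Theorem 1 fails with $K-1$ covariates.

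**Proof of Proposition 1:** In the quasi-analytic case, $\Gamma^s$ and $\tilde\Gamma^{\tilde s}$ belong to $\mathcal E$ on $(0,w)^K$. For a matched pair they agree on a nonempty open subset, hence on the whole box, and (3) gives the bound.

For (a) and (b), keep the marginals and put $\tilde C=C+\varepsilon P$, where $P\not\equiv0$ is smooth on $[0,1]^K$ and vanishes on its boundary. For small $\varepsilon$, this is a copula with positive density $1+\varepsilon\,\partial_1\cdots\partial_KP$. By (11), the distribution of $(T,\Delta)$ is unchanged if the gradient of $P$ vanishes at all points $(e^{-z_1t},\dots,e^{-z_Kt})$. In (a) these points satisfy $u_1\ge u_2^2$, so we take $P\in\mathcal E$ with compact support in $\{u\in(0,1)^K:u_1<u_2^2\}$. In (b) we take
$$P(u)=\prod_{j=1}^Ku_j(1-u_j)\prod_{a,b=1}^n(u_1^b-u_2^a)^2.$$

For (c), take
$$\tilde C(u)=\exp\Big(-\sqrt{\log^2u_1+\log^2u_K}\Big)\prod_{1<j<K}u_j,\qquad\tilde S_1(t;z_1)=\exp\Big(-t\sqrt{z_1^2+2z_1}\Big),$$
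and keep the other marginals. The Gumbel factor then equals $e^{-(z_1+1)t}$, so $\pi$ is unchanged. $\square$

## 6 Estimation

Theorem 1 uses no derivatives of $\pi$, so the copula can be estimated without them. Let $\mathcal T$ and the $\mathcal Z_j$ be open intervals. Take increasing finite product grids $\mathcal G_1\subset\mathcal G_2\subset\dots$ whose union is dense in $\mathcal T\times\mathcal Z$. For a copula $B$ define
$$d_m(B,\pi)=\min_\sigma\max_{(t,z)\in\mathcal G_m}\big|\pi(t;z)-B\big(\sigma_1(t,z_1),\dots,\sigma_K(t,z_K)\big)\big|,$$
where the minimum is over arrays with entries in $[0,1]$. Let $\hat\pi$ be a $[0,1]$-valued estimator based on $N$ observations, such as a kernel estimator. Let $\hat C$ be a measurable minimiser of $M_N(B)=\sum_{m\le N}2^{-m}d_m(B,\hat\pi)$ over a set $\mathcal K$ of copulas. We assume the following.

- **A1** $\pi$ is continuous, and $\hat\pi(t;z)\to\pi(t;z)$ in probability at every grid point.
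- **A2** $\mathcal K$ contains $C$ and is compact in the supremum norm.
- **A3** Either all members of $\mathcal K$ satisfy Assumption 2 and $\mathcal P=(0,1)$, or all are analytic and $\sup\mathcal P=1$.

The set $\mathcal K$ may be infinite dimensional. One example is the set of copulas whose densities satisfy $c\ge1/L$ and $|\partial^\beta c|\le L^{|\beta|+1}|\beta|!$ for a fixed $L>1$. It is compact by the Arzelà–Ascoli theorem.

**Corollary 1.** *Under Assumption 1 and A1–A3, $\sup|\hat C-C|\to0$ in probability.*

**Proof of Corollary 1:** Put $M(B)=\sum_m2^{-m}d_m(B,\pi)$. This function is 1-Lipschitz and $M(C)=0$. By A1,
$$\sup_B|M_N(B)-M(B)|\le2^{-N}+\sum_m2^{-m}\max_{\mathcal G_m}|\hat\pi-\pi|\to0$$
in probability, so $M(\hat C)\to0$ in probability. By compactness it suffices to show that $C$ is the only zero of $M$ in $\mathcal K$.

If $M(B)=0$, each grid has an array that fits $\pi$ exactly. Extend it to all $(t,z_j)$ by rounding each coordinate to a nearest grid value. By Tychonoff's theorem, these extensions have a cluster point $(\tilde S_1,\dots,\tilde S_K)$ for pointwise convergence. Continuity of $B$ and $\pi$ gives $\pi=B(\tilde S_1,\dots,\tilde S_K)$ everywhere. The proof of Theorem 1 does not use monotonicity in $t$, so A3 implies $B=C$. $\square$

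The corollary gives no rate of convergence. Analytic continuation is an ill-posed operation, so large samples may be needed when the covariate effects are small. We have not studied the finite sample behaviour of the estimator.

## Appendix

**Lemma 1.** *Let $k$ be an increasing homeomorphism of $[0,1]$, and let $I\subset(0,1)$ be an open interval containing $a$. Let $F$ and $\tilde F$ be analytic with values in $(0,1)$ and positive partial derivatives on $I^2$ and $k(I)^2$, respectively. Suppose that $F(x,a)=x$ and*
$$k(F(x,y))=\tilde F(k(x),k(y)),\qquad x,y\in I.$$
*Then $k$ is analytic on $I$, with $k'>0$.*

**Proof of Lemma 1:** Fix $v\in I$. Since $F(v,a)=v$ and $\partial_1F>0$, for every $y$ near $a$ there is an $x\in I$ with $F(x,y)=v$. A monotone function has a finite derivative almost everywhere, so we may choose $y$ such that $k$ is differentiable at $y$. Let $\eta$ be the local inverse of $F(x,\cdot)$, with $\eta(v)=y$. Then $k(v')=\tilde F(k(x),k(\eta(v')))$ for $v'$ near $v$, so $k$ is differentiable at $v$. Hence $k$ is differentiable on all of $I$.

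Differentiating the functional equation in $y$ at $y=a$ gives
$$k'(x)=k'(a)\,\frac{\partial_2\tilde F(k(x),k(a))}{\partial_2F(x,a)},\qquad x\in I.$$
If $k'(a)=0$, then $k$ is constant on $I$, which is impossible. So $k$ solves an ordinary differential equation with a positive analytic right-hand side. $\square$

**Lemma 2.** *Let Assumption 2 hold and let $Q\subseteq D$ be a box. Let $G^n(\xi)=(G_1^n(\xi_1),\dots,G_K^n(\xi_K))$ be maps from $Q$ to $(0,1)^K$ with $A\circ G^n=A$. If no $G^n$ is the identity, but $G^n$ converges pointwise to the identity, then $C$ is not rigid.*

**Proof of Lemma 2:** Fix $\xi^0\in Q$ and put $\delta_n=|G^n(\xi^0)-\xi^0|$. If $\delta_n=0$, then $A(G_j^n(\xi_j),\xi^0_{-j})=A(\xi_j,\xi^0_{-j})>0$ for all $j$ and $\xi_j$, which makes $G^n$ the identity. So $\delta_n>0$, and along a subsequence $(G^n(\xi^0)-\xi^0)/\delta_n$ converges to a unit vector.

For every $\xi\in Q$, the mean value theorem gives
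$$\sum_j\big(\partial_jA(\xi)+o(1)\big)\frac{G_j^n(\xi_j)-\xi_j}{\delta_n}=0.$$
At $\xi=(\xi_j,\xi^0_{-j})$, all quotients except the $j$th are known to converge. Since $\partial_jA>0$, the $j$th converges as well, to a limit $\alpha_j(\xi_j)$. Passing to the limit at a general $\xi$ yields (8), and $\alpha(\xi^0)$ is a unit vector. $\square$

**Lemma 3.** *Let $K=2$ and let Assumption 2 hold. If $C$ is not rigid, then it is Archimedean.*

**Proof of Lemma 3:** On $Q^+$ we have $\partial_1A/\partial_2A=|\alpha_2(x_2)|/|\alpha_1(x_1)|$. Hence $H=\log(\partial_1A/\partial_2A)$ satisfies $\partial_1\partial_2H=0$ there. The set $D$ is connected by monotonicity, so this identity holds on $D$. All horizontal and vertical sections of $D$ are nonempty intervals. Thus $\partial_jH$ depends only on $x_j$, and
$$\partial_1A/\partial_2A=\phi_1'(x_1)/\phi_2'(x_2)\quad\text{on }D$$
for analytic functions $\phi_j$ on $(0,1)$ with $\phi_j'<0$.

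Each level set of $\phi_1(x_1)+\phi_2(x_2)$ in $(0,1)^2$ is a connected curve. Along it, $A$ is continuous and locally constant where it is positive, and hence constant. So $A(x)=R(\phi_1(x_1)+\phi_2(x_2))$ for a continuous nonincreasing function $R$.

As $x_2\uparrow1$, $A(x)$ tends to $x_1$. Therefore $\phi_2(1-)$ is finite, since otherwise this limit would not depend on $x_1$. The same holds for $\phi_1$, and we normalise $\phi_1(1-)=\phi_2(1-)=0$. Then $R(\phi_1(a))=a=R(\phi_2(a))$ for $a\in(0,1)$. The first equality and monotonicity show that $R$ equals $\phi_1^{-1}$ on $(0,\phi_1(0+))$ and vanishes beyond it. The second then gives $\phi_2=\phi_1$. Hence $C$ is Archimedean with generator $\phi_1\circ h$. $\square$
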